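\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist{nosep}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathcal{H}^n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\up}{\mathrm{u}}
\newcommand{\lo}{\mathrm{l}}
\newcommand{\Vu}{\mathcal{V}_{\mathrm{u}}}
\newcommand{\Vl}{\mathcal{V}_{\mathrm{l}}}
\newcommand{\Er}{\mathcal{E}_{\mathrm{r}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Polarization without structural balance and the golden ellipsoid}
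\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract}.
Agents that attract and repel each other on a hypersurface can polarize stably when their network is structurally balanced.
We ask whether the shape of the hypersurface can take the place of balance.
Couplings between two groups remain repulsive, but members of the same group may now repel each other too.
For any two points at which the distance has a nondegenerate local maximum,
we compute from the curvatures the exact level of frustration up to which polarization is stable for all networks.
For prolate spheroids we also find the exact level up to which it minimizes the disagreement globally.
A threshold for ellipsoids of every dimension follows.
If the ellipse through the two longest axes has eccentricity at least \((\sqrt5-1)/2\),
then for every connected, purely repulsive network the global minimizers are precisely the maximum cuts placed at the two poles,
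and they are exponentially stable.
If the eccentricity is smaller, long odd cycles have no stable equilibrium with two camps at all.

\section{Introduction}
\label{sec:intro}
Picture a population of agents on a closed surface, each drawn toward its friends and pushed away from its foes.
Suppose that it divides into two groups, with only friendship within each group and only hostility between them.
Such a network is called structurally balanced \cite{altafini}.
All of its couplings are satisfied at once when the groups gather at the two ends of a diameter.

Real camps, however, contain rivals, who stay together only because they have enemies in common.
Whether they can stay together depends on the space.
Three mutually hostile agents on a sphere do best to form an equilateral triangle.
On a thin needle, two of them must put up with each other.
This suggests the question of the present article:
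\emph{how elongated must a surface be so that every hostile network, whatever its size and weights, does best to form exactly two camps?}

Our model is that of Mi, Gon\c{c}alves, and Markdahl \cite{mi}.
They proved that a balanced network has a stable set of polarized equilibria on a lemon-shaped hypersurface
if both ends of the lemon lie in the ball that has its axis as a diameter \cite[\S3.2]{mi}.
They explored a departure from balance numerically, by reversing the sign of single intergroup edges,
and observed that the outcome depends on the shape \cite[\S5.3]{mi}.
For linear consensus on a given graph, Zelazo and B\"urger \cite{zelazo} expressed the admissible weight of a negative edge through effective resistance.

Purely repulsive networks have mostly been studied on round spaces, in connection with maximum cuts.
On a sphere of high dimension, their disagreement function is the relaxation of Goemans and Williamson \cite{gw},
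and on the circle it is that of Burer, Monteiro, and Zhang \cite{bmz}.
Neither is exact for the triangle.
Steinerberger \cite{steinerberger} brought the circle relaxation arbitrarily close to exactness by changing the coupling function.
Oscillator Ising machines \cite{wang} add a potential that favors two phases,
whose characteristic strengths are given by eigenvalues of the graph \cite{erementchouk}.
Closest to us in method are Makarychev, Makarychev, and Vijayaraghavan \cite{mmv}.
They showed that the sphere relaxation with added triangle inequalities is exact on \(N\)-vertex instances that are
\(C\sqrt{\log N}\log\log N\)-stable in the sense of Bilu and Linial \cite{bilu}.

We keep the quadratic coupling, add no potential or constraint, and vary only the shape.
The resulting thresholds are sharp, and they do not depend on the number of agents, their degrees, or the dimension.
Rivalry is measured by a number \(\vartheta\), the frustration, which is the reciprocal of the Bilu--Linial parameter.
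It vanishes when there are no rivals, and it is at most \(1\) exactly when the two groups form a maximum cut of the repulsive edges.
Our contribution has three parts.
\begin{enumerate}[(i)]
\item At a nondegenerate local maximum of the distance on any \(C^2\) hypersurface,
  polarization is exponentially stable for all networks with \(\vartheta\le\tau\), where \(\tau\) is an explicit function of the two curvature matrices.
  No larger bound works (Theorem~\ref{thm:local}).
\item If the hypersurface lies in a prolate spheroid of eccentricity \(e\) and contains its poles,
  then polarization is globally optimal for all networks with \(\vartheta\le\min\{1,e/(1-e^2)\}\).
  On the spheroid itself no larger bound works (Theorem~\ref{thm:global}).
  The ball of \cite{mi} is the endpoint \(e=0\) of this family.
\item On an ellipsoid, the answer to the question above is the eccentricity \((\sqrt5-1)/2\) (Theorem~\ref{thm:golden}).
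  Thus the longest axis need only be \(1.272\ldots\) times as long as the second longest.
\end{enumerate}
These results concern local stability and global minimizers.
They do not assert convergence from almost all initial conditions; see \S\ref{sec:limits}.

Beyond opinion dynamics, the third result identifies the roundest ellipsoids on which maximizing a weighted sum of squared distances
is an exact, smooth (and nonconvex) formulation of the maximum cut problem.

\section{Setup}
\label{sec:setup}
\subsection{Tips and their tolerance}
Let \(\Hn\subset\R^{n+1}\), \(n\ge1\), be a closed \(C^2\) hypersurface.
Two distinct points \(x_\up,x_\lo\in\Hn\) are a pair of \emph{tips} if the chord between them is normal to \(\Hn\) at both ends.
The dynamics below are invariant under similarities,
so we place the tips at the \emph{poles} \(x_\up=(1,0)\) and \(x_\lo=(-1,0)\) of \(\R\times\R^n\).
Near them, \(\Hn\) has the charts
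\begin{equation}
  \label{eq:charts}
  \xi\mapsto\bigl(1-\tfrac12\xi'K_\up\xi+o(\norm{\xi}^2),\ \xi\bigr),\qquad
  \eta\mapsto-\bigl(1-\tfrac12\eta'K_\lo\eta+o(\norm{\eta}^2),\ \eta\bigr).
\end{equation}
Here a prime denotes transposition, and \(K_\up,K_\lo\) are the symmetric curvature matrices.
To second order, the squared distance between the two points in \eqref{eq:charts} is \(4-q(\xi,\eta)\), where
\[
  q(\xi,\eta)=\xi'B_\up\xi+\eta'B_\lo\eta-2\xi'\eta,\qquad B_\up=2K_\up-I,\quad B_\lo=2K_\lo-I.
\]

\begin{definition}[lemon, tolerance]
  \label{def:lemon}
  A hypersurface with a pair of tips is a \emph{lemon} if \(q\) is positive definite,
  that is, if the tips form a nondegenerate local maximum of the distance.
  Let \(G_\up,G_\lo\) be the positive definite solutions of
  \begin{equation}
    \label{eq:riccati}
    G_\up B_\up^{-1}G_\up=B_\up-B_\lo^{-1},\qquad G_\lo B_\lo^{-1}G_\lo=B_\lo-B_\up^{-1}.
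  \end{equation}
  The \emph{tolerance} of the lemon is \(\tau=\frac12\min\{\lambda_{\min}(G_\up),\lambda_{\min}(G_\lo)\}\).
\end{definition}
The right-hand sides in \eqref{eq:riccati} are Schur complements of \(q\), hence positive definite.
For \(B,C\succ0\), the equation \(GB^{-1}G=C\) has the unique positive definite solution
\(B^{1/2}(B^{-1/2}CB^{-1/2})^{1/2}B^{1/2}\), the geometric mean of \(B\) and \(C\).
So \(\tau\) is well defined and positive.
If \(K_\up=K_\lo\) has least eigenvalue \(\kappa>1\), then \(G_\up=G_\lo=(B_\up^2-I)^{1/2}\) and \(\tau=\sqrt{\kappa(\kappa-1)}\).

Our second fruit is the solid prolate spheroid, or \emph{melon}, of eccentricity \(e\in(0,1)\):
\[
  \M_e=\{(t,z)\in\R\times\R^n \mid t^2+\norm{z}^2/(1-e^2)\le1\}.
\]
Its boundary is a lemon with \(\kappa=1/(1-e^2)\) and \(\tau=e/(1-e^2)\).
This tolerance equals \(1\) when \(e\) equals
\[
  g=\tfrac12(\sqrt5-1)=0.6180\ldots,\qquad\text{which satisfies}\quad g^2=1-g,\quad g^3=2g-1.
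\]

\subsection{Networks with rivals}
A network is a finite, connected, undirected graph \((\V,\E)\) with a weight \(a_{ij}>0\) on each edge.
Its vertices are divided into two nonempty groups \(\Vu\) and \(\Vl\).
There are three kinds of edges.
Those in \(\E_+\) (\emph{friends}) are attractive and lie within a group.
Those in \(\E_-\) (\emph{enemies}) are repulsive and join the two groups.
Those in \(\Er\) (\emph{rivals}) are repulsive and lie within a group.
The balanced networks with repulsive intergroup coupling in \cite{mi} have \(\Er=\emptyset\).

Write \(a(\mathcal F)\) for the total weight of a set of edges \(\mathcal F\),
and \(\partial S\) for the set of edges with exactly one end in \(S\subset\V\).
\begin{definition}[frustration]
  The \emph{frustration} of a network is the least \(\vartheta\ge0\) such that
  \begin{equation}
    \label{eq:frus}
    a(\Er\cap\partial S)\le\vartheta\,a(\E_-\cap\partial S)\qquad\forall S\subset\V.
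  \end{equation}
  It is infinite if there is no such number.
\end{definition}
If the agents in \(S\) change groups, the repulsive weight between the groups changes by \(a(\Er\cap\partial S)-a(\E_-\cap\partial S)\).
Hence \(\vartheta\le1\) if and only if the groups form a maximum cut of the repulsive edges.
Up to strictness, \eqref{eq:frus} says that this cut is \(1/\vartheta\)-stable in the sense of \cite{bilu}.

The extremal networks will be the \emph{rings} \(\mathcal R_M(\vartheta)\), where \(M\ge1\) and \(\vartheta>0\).
The agents \(0,1,\dots,2M\) are grouped by parity.
Consecutive agents are enemies with unit weight, and \(0\) and \(2M\) are rivals with weight \(\vartheta\).
Any \(\partial S\) that contains the rival edge also contains an enemy edge, and \(\partial\{0\}\) contains just one.
So the frustration of \(\mathcal R_M(\vartheta)\) is \(\vartheta\).

\subsection{The flow}
The state is \(\chi=(x_i)_{i\in\V}\) with \(x_i\in\Hn\), and the disagreement function is
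\[
  V(\chi)=\frac12\sum_{\E_+}a_{ij}\norm{x_i-x_j}^2-\frac12\sum_{\E_-\cup\Er}a_{ij}\norm{x_i-x_j}^2 .
\]
With \(\mathrm n_i\) the unit normal at \(x_i\), the agents follow
\begin{equation}
  \label{eq:flow}
  \dot x_i=-\grad_iV(\chi)=-(I-\mathrm n_i\mathrm n_i')\nabla_iV(\chi).
\end{equation}
A \emph{ground state} is a global minimizer of \(V\).
A state has \emph{two camps} if the agents occupy exactly two points.
The polarized state \(\chi^*\) places \(\Vu\) at \(x_\up\) and \(\Vl\) at \(x_\lo\).
It is an equilibrium, and \(V(\chi^*)=-2a(\E_-)\).

\subsection{Two tools}
Let \(\xi_i\in\R^n\) be the coordinate of agent \(i\) in the chart \eqref{eq:charts} at the tip of its group.
Then \(V=V(\chi^*)+\frac12H(\xi)+o(\norm{\xi}^2)\), where
\begin{equation}
  \label{eq:H}
  H(\xi)=\sum_{\E_+}a_{ij}\norm{\xi_i-\xi_j}^2+\sum_{\E_-}a_{ij}\,q(\xi_i,\xi_j)-\sum_{\Er}a_{ij}\norm{\xi_i-\xi_j}^2 ,
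\end{equation}
with \(i\in\Vu\) and \(j\in\Vl\) in the middle sum.
The linearization of \eqref{eq:flow} at \(\chi^*\) is minus the symmetric matrix of \(H\).
Thus \(\chi^*\) is exponentially stable if \(H\) is positive definite, and it is not Lyapunov stable if \(H\) takes a negative value.

The second tool extends \eqref{eq:frus} from sets to metrics, as in the proof of \cite[Thm.~3.1]{mmv}.
\begin{proposition}
  \label{prop:cuts}
  Let the frustration \(\vartheta\) be finite. Then the ends of each rival edge are joined by a path in \(\E_-\). Moreover,
  \begin{equation}
    \label{eq:cuts}
    \sum_{\Er}a_{ij}\rho_{ij}\le\vartheta\sum_{\E_-}a_{ij}\rho_{ij}
  \end{equation}
  whenever \(\rho_{ij}=\norm{f_i-f_j}_1\) for vectors \(f_i\), or \(\rho_{ij}=\frac1\pi\arccos\langle f_i,f_j\rangle\) for unit vectors \(f_i\).
\end{proposition}
\begin{proof}
  For the first claim, apply \eqref{eq:frus} to the connected components of \((\V,\E_-)\).
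  For the \(\ell_1\) distance, apply \eqref{eq:frus} to \(S=\{i\mid f_{ik}>h\}\), integrate over \(h\in\R\), and sum over the coordinates \(k\).
  For the angle, apply \eqref{eq:frus} to \(S=\{i\mid\langle f_i,v\rangle>0\}\) and average over uniformly distributed unit vectors \(v\).
  An edge \(\{i,j\}\) then lies in \(\partial S\) with probability \(\rho_{ij}\) \cite{gw}.
\end{proof}
Both of our main arguments construct a metric \(\rho\) of this kind.
It bounds from above what rivals gain by leaving \(\chi^*\), and from below what enemies lose.

\section{Lemons}
\label{sec:lemons}
Near the tips, the metric comes from the signed square \(\psi(y)=y|y|\), a device familiar from proofs of Cheeger's inequality \cite{chung}.
\begin{proposition}
  \label{prop:scalar}
  Let \(\alpha>1\) and \(\gamma=\sqrt{\alpha^2-1}\). For all real \(y,z\),
  \[
    \tfrac{\gamma}{2}(y-z)^2\le\gamma\,|\psi(y)-\psi(z)|\le\alpha(y^2+z^2)-2yz .
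  \]
  Equality on the right implies \(yz>0\) or \(y=z=0\). If \(yz>0\), equality on the left implies \(y=z\).
\end{proposition}
\begin{proof}
  If \(yz\le0\), the middle term is \(\gamma(y^2+z^2)\), and the claims follow from \((y-z)^2\le2(y^2+z^2)\) and \(\gamma<\alpha\).
  If \(yz>0\), the middle term is \(\gamma|y-z||y+z|\) with \(|y+z|>|y-z|\), which settles the left side.
  The right side equals \(\frac{\alpha+1}2(y-z)^2+\frac{\alpha-1}2(y+z)^2\), and the inequality of arithmetic and geometric means applies.
\end{proof}

\begin{theorem}
  \label{thm:local}
  Consider system \eqref{eq:flow} on a lemon of tolerance \(\tau\).
  \begin{enumerate}[(i)]
  \item For every network of frustration \(\vartheta\le\tau\), the form \(H\) is positive definite, and \(\chi^*\) is exponentially stable.
  \item Let \(\vartheta>\tau\). For the ring \(\mathcal R_M(\vartheta)\) with \(M\) sufficiently large and the rivals at a suitable tip,
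    \(H\) takes a negative value, and \(\chi^*\) is unstable.
  \end{enumerate}
\end{theorem}
\begin{proof}
  The two curvature matrices need not commute. We decouple them by the balancing transformation of linear systems theory \cite{moore}.
  Write \(B_\up^{1/2}B_\lo B_\up^{1/2}=O\Sigma^2O'\) with \(O\) orthogonal and \(\Sigma=\diag(\alpha_k)\succ0\), and put
  \[
    T_\up=B_\up^{-1/2}O\Sigma^{1/2},\qquad T_\lo=(T_\up')^{-1}.
  \]
  Then \(T_\up'B_\up T_\up=T_\lo'B_\lo T_\lo=\Sigma\) and \(T_\up'T_\lo=I\).
  Define \(w_i\) by \(\xi_i=T_\up w_i\) on \(\Vu\) and \(\xi_i=T_\lo w_i\) on \(\Vl\). On an enemy edge,
  \begin{equation}
    \label{eq:decoupled}
    q(\xi_i,\xi_j)=\sum_k\bigl(\alpha_k(w_{ik}^2+w_{jk}^2)-2w_{ik}w_{jk}\bigr).
  \end{equation}
  Since \(q\) is positive definite, every \(\alpha_k>1\). Let \(\gamma_k=\sqrt{\alpha_k^2-1}\) and \(\Gamma=\diag(\gamma_k)\).
  By \eqref{eq:riccati}, both \(T_\up'G_\up T_\up\) and \(T_\lo'G_\lo T_\lo\) solve \(G\Sigma^{-1}G=\Sigma-\Sigma^{-1}\). Uniqueness gives
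  \begin{equation}
    \label{eq:Gamma}
    T_\up'G_\up T_\up=T_\lo'G_\lo T_\lo=\Gamma .
  \end{equation}

  (i) Put \(\rho_{ij}=\sum_k\gamma_k|\psi(w_{ik})-\psi(w_{jk})|\).
  On an enemy edge, Prop.~\ref{prop:scalar} and \eqref{eq:decoupled} give \(\rho_{ij}\le q(\xi_i,\xi_j)\).
  On a rival edge, Prop.~\ref{prop:scalar} and \eqref{eq:Gamma} give
  \[
    \rho_{ij}\ge\tfrac12(w_i-w_j)'\Gamma(w_i-w_j)\ge\tau\norm{\xi_i-\xi_j}^2 .
  \]
  Together with \eqref{eq:cuts}, this yields
  \[
    \sum_{\Er}a_{ij}\norm{\xi_i-\xi_j}^2\le\frac1\tau\sum_{\Er}a_{ij}\rho_{ij}\le\sum_{\E_-}a_{ij}\rho_{ij}\le\sum_{\E_-}a_{ij}\,q(\xi_i,\xi_j),
  \]
  so \(H\ge0\).

  Suppose that \(H(\xi)=0\), so that all these estimates are equalities, and fix \(k\).
  By Prop.~\ref{prop:scalar}, the numbers \(w_{ik}\) and \(w_{jk}\) have the same sign in \(\{-,0,+\}\) on each enemy edge.
  By Prop.~\ref{prop:cuts}, the same is then true on each rival edge,
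  and there equality on the left in Prop.~\ref{prop:scalar} forces \(w_{ik}=w_{jk}\).
  Hence the last sum in \eqref{eq:H} vanishes, and so do the other two.
  Thus \(\xi_i=\xi_j\) on \(\E_+\cup\Er\), and \(\xi_i=\xi_j=0\) on \(\E_-\).
  The graph is connected and \(\E_-\neq\emptyset\), so \(\xi=0\).

  (ii) Exchanging the names of the tips if necessary, choose a unit vector \(\xi_0\) with \(\xi_0'G_\up\xi_0=2\tau\), and let \(\Vu\) consist of the even agents.
  Let \(R=\Sigma-\Gamma\), whose diagonal entries \(r_k=\alpha_k-\gamma_k=1/(\alpha_k+\gamma_k)\) lie in \((0,1)\). Set
  \[
    w_j=R^jT_\up^{-1}\xi_0,\quad w_{2M-j}=-w_j\quad(0\le j<M),\qquad w_M=0 .
  \]
  Since \(\alpha_k(1+r_k^2)-2r_k=\gamma_k(1-r_k^2)\), the sum of \eqref{eq:decoupled} over the path from \(0\) to \(M\) telescopes to
  \(w_0'\Gamma w_0+w_{M-1}'Rw_{M-1}\). This tends to \(2\tau\) as \(M\to\infty\).
  The path from \(M\) to \(2M\) contributes the same amount, and the rival edge contributes \(-\vartheta\norm{2\xi_0}^2\).
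  Therefore \(H\to4(\tau-\vartheta)<0\).
\end{proof}

As a consequence, the ball in the stability condition of \cite{mi} is replaced by a melon when there are rivals.
\begin{corollary}
  \label{cor:melon}
  Suppose that \(\Hn\) contains both poles, and that a neighborhood of each pole in \(\Hn\) lies in \(\M_e\).
  Then \(\chi^*\) is exponentially stable for every network with \(\vartheta\le e/(1-e^2)\).
\end{corollary}
\begin{proof}
  The first coordinate has a local extremum on \(\Hn\) at each pole, so the poles are tips.
  The inclusion gives \(K_\up,K_\lo\succeq I/(1-e^2)\).
  Hence \(H\) dominates the corresponding form for \(\partial\M_e\), which is positive definite by Theorem~\ref{thm:local}.
\end{proof}
In terms of opinions, a camp withstands its rivalries when the hostility of the other camp holds it at a sufficiently sharp tip.
The hardest case is a single quarrel whose parties are tied together only by one long chain of enmities.

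\section{Melons}
\label{sec:melons}
We now show that on a melon the local threshold is also the global one, as long as the groups form a maximum cut.
This requires a metric on the whole space that loses nothing near the poles.

\subsection{Slicing the melon}
We move points of a sphere along its meridians and then slice it by a random hyperplane.
The idea of such a preliminary rotation is due to Feige and Goemans \cite{feige}.
What we have to supply is a rotation that satisfies a sharp two-sided estimate.

Write a point of the unit sphere in \(\R\times\R^{n+1}\) as \(u=(t,z)\), with \(z=s\omega\), \(s=\sqrt{1-t^2}\), and \(\norm{\omega}=1\).
At the poles \(t=\pm1\), the choice of \(\omega\) is immaterial. Put \(k=g^3/2\) and
\[
  m(t)=(1-k)t+kt^3,\qquad F(u)=\Bigl(\sin\frac{\pi m(t)}2,\ \omega\cos\frac{\pi m(t)}2\Bigr).
\]
The function \(m\) is an odd increasing bijection of \([-1,1]\), and \(F\) is an odd map of the sphere.
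For two points \(u_1,u_2\), define \(\rho=\frac1\pi\arccos\langle F(u_1),F(u_2)\rangle\) and
\[
  Q=\tfrac14\bigl((t_1-t_2)^2+g\norm{z_1-z_2}^2\bigr),\qquad X=\tfrac14\norm{u_1-u_2}^2,\qquad Y=\tfrac{g^2}4\norm{z_1+z_2}^2 .
\]

\begin{proposition}
  \label{prop:slice}
  For all \(u_1,u_2\) and all \(0<\epsilon\le1\),
  \[
    Q\le\rho\le X/\epsilon+\epsilon Y .
  \]
  Unless both points are poles, the left inequality is strict for \(u_1\ne u_2\), and the right one is strict for \(u_1\ne-u_2\).
\end{proposition}
\begin{proof}
  If both points are poles, then \(Q=\rho=X\in\{0,1\}\) and \(Y=0\). We exclude this case from now on.
  We shall use the following symmetry, which holds because \(F\) is odd and \(g^2=1-g\):
  \begin{equation}
    \label{eq:flip}
    \rho(u_1,-u_2)=1-\rho(u_1,u_2),\qquad Q(u_1,-u_2)=1-(X+Y)(u_1,u_2).
  \end{equation}

  Write \(t_i=\cos\theta_i\) with \(\theta_i\in[0,\pi]\), let \(m_i=m(t_i)\), and put
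  \[
    a=\sin\frac{|\theta_1-\theta_2|}2,\quad b=\sin\frac{\theta_1+\theta_2}2,\quad p=ab=\frac{|t_1-t_2|}2,\quad
    \lambda=\frac{1-\langle\omega_1,\omega_2\rangle}2,\quad y=s_1s_2\lambda .
  \]
  Since \(b^2-a^2=s_1s_2\), we have \(0\le p\le a\le b\le1\). Our exclusion gives \(b>0\) and \(p<1\).
  Expanding the norms yields
  \[
    Q=Q_0+gy,\qquad X=X_0+y,\qquad Y=Y_0-g^2y,
  \]
  where
  \[
    Q_0=ga^2+g^2p^2,\qquad X_0=a^2,\qquad Y_0=\tfrac{g^2}4(s_1+s_2)^2=g^2b^2(1-a^2).
  \]
  Likewise, with \(d=|m_1-m_2|/2\),
  \begin{equation}
    \label{eq:cos}
    \cos\pi\rho=\cos\pi d-2\lambda\cos\frac{\pi m_1}2\cos\frac{\pi m_2}2 .
  \end{equation}
  Finally, \(t_1^2+t_1t_2+t_2^2=3(1-a^2)(1-b^2)+p^2\) and \(1+2k=2g\). Hence \(d=pW\), where
  \begin{equation}
    \label{eq:W}
    W=1-k+k\bigl(3(1-a^2)(1-b^2)+p^2\bigr)=2g-k(3a^2+3b^2-4p^2).
  \end{equation}

  \emph{Step 1: points on a common meridian.} We prove three inequalities:
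  \begin{enumerate}[(A)]
  \item \(Q_0\le d\), strictly if \(t_1\ne t_2\);
  \item \(d<X_0+Y_0\);
  \item if \(X_0\le Y_0\), then \(d^2\le4X_0Y_0\), strictly if \(t_1\ne t_2\).
  \end{enumerate}

  For (A), \(a^2\le p\) gives \(Q_0\le p\,(1-g^2(1-p))\).
  On the other hand, \(W\ge1-k(1-p^2)\ge1-g^3(1-p)\).
  So \(d-Q_0\ge(g^2-g^3)\,p(1-p)\).

  For (B), let \(\Delta=X_0+Y_0-d\). By \eqref{eq:W},
  \begin{align}
    \Delta&=(a-gb)^2+3kp(a-b)^2+g^2p^2(3g-1-2gp)\label{eq:D1}\\
          &=(1-p)^2(g^2-kp)+(1-b^2)\bigl(a^2-g^2-3kp(1-a^2)\bigr).\label{eq:D2}
  \end{align}
  If \(p\le2/3\), then \(3g-1-2gp\ge\frac53g-1>0\).
  So \eqref{eq:D1} is nonnegative, and it could vanish only for \(p=0\) and \(a=gb\), which contradicts \(b>0\).
  If \(2/3\le p\le3/4\), then \(a-gb\ge p-g>0\), and \eqref{eq:D1} gives
  \[
    \Delta\ge(p-g)^2+g^2p^2(3g-1-2gp)=g^2(1-p)^2(1-2gp)>0 .
  \]
  If \(p\ge3/4\), then \(a\ge3/4\), and the last factor in \eqref{eq:D2} is at least \(\frac9{16}-g^2-\frac{21}{16}k>0.02\).
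  The first term of \eqref{eq:D2} is positive, so again \(\Delta>0\).

  For (C), the hypothesis gives \(3a^2+3b^2-4p^2\ge3b^2(1-a^2)\ge3a^2/g^2\).
  Hence \(0<W\le2g(1-\frac34a^2)\).
  Since \(a^2\le Y_0\le g^2<8/9\), we have \((1-\frac34a^2)^2\le1-a^2\), strictly if \(a>0\).
  So \(d^2\le4g^2p^2(1-a^2)=4X_0Y_0\), strictly if \(p>0\).

  \emph{Step 2: the effect of longitude.} We claim that
  \begin{equation}
    \label{eq:long}
    0\le\cos\pi d-\cos\pi\rho\le6yY_0 .
  \end{equation}
  From \(m=t(1-ks^2)\) we get \(m^2\ge t^2(1-g^3s^2)\).
  Therefore \(m^2\ge\frac34t^2\) and \(1-m^2\le s^2(1+g^3t^2)\).
  Let \(\nu=\sum_{j\ge1}(2j+1)^{-2}=\pi^2/8-1\). The product formula for the cosine gives
  \[
    \cos\frac{\pi m}2=\prod_{j\ge0}\Bigl(1-\frac{m^2}{(2j+1)^2}\Bigr)\le(1-m^2)\exp(-\nu m^2)
    \le s^2\exp\bigl((g^3-\tfrac34\nu)t^2\bigr)\le s^2\exp(0.061).
  \]
  Now \eqref{eq:long} follows from \eqref{eq:cos}, because \(s_1s_2\le Y_0/g^2\) and \(2\exp(0.122)/g^2<5.92\).

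  \emph{Step 3: the upper bound at short range.}
  Let \(c\) be the infimum of \(X/\epsilon+\epsilon Y\) over \(0<\epsilon\le1\).
  Thus \(c=2\sqrt{XY}\) if \(X\le Y\), and \(c=X+Y\) otherwise. We claim:
  \begin{equation}
    \label{eq:short}
    \text{if \(u_1\ne u_2\), and either \(y=0\) or \(c\le3/5\), then \(\rho<c\).}
  \end{equation}
  If \(y=0\), then \(\rho=d\), \(X=X_0\), \(Y=Y_0\), and \(t_1\ne t_2\), so the claim follows from (B) and (C).

  Let \(y>0\), whence \(Y_0>0\). We first check that \(c^2\ge d^2+4gyY_0\).
  If \(X\le Y\), then \(X_0\le X\le Y_0\), and (C) gives
  \[
    c^2=4(X_0+y)(Y_0-g^2y)=4X_0Y_0+4y(Y_0-g^2X)\ge d^2+4gyY_0 .
  \]
  If \(X>Y\), then \(c=X_0+Y_0+gy\).
  When \(X_0\le Y_0\), use \(c^2\ge4(X_0+gy)Y_0\) and (C).
  When \(X_0>Y_0\), use \(c^2\ge(X_0+Y_0)^2+2gy(X_0+Y_0)\) and (B).

  Since \(\sin(\pi x)/x\) decreases on \((0,1]\) and \(d<c\le3/5\), it follows that
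  \[
    \cos\pi d-\cos\pi c=\int_d^c\pi\sin\pi x\,\mathrm dx\ge\frac{5\pi}6\sin\frac{3\pi}5\,(c^2-d^2)\ge2.48\cdot4g\,yY_0>6yY_0 .
  \]
  Comparison with \eqref{eq:long} gives \(\cos\pi c<\cos\pi\rho\), which proves \eqref{eq:short}.

  \emph{Step 4: the lower bound.} First,
  \begin{equation}
    \label{eq:far}
    Q<\rho\qquad\text{if \(Q\ge1/2\) or \(s_1s_2(1-\lambda)=0\).}
  \end{equation}
  For \(u_1=-u_2\) this reads \(t_1^2+gs_1^2<1\).
  Otherwise \eqref{eq:short} applies to the pair \((u_1,-u_2)\), which has \(c\le1/2\) or \(y=0\), and \eqref{eq:flip} gives \eqref{eq:far}.

  There remains the case \(s_1s_2>0\), \(\lambda<1\), \(Q<1/2\).
  Keep \(\theta_1,\theta_2\) fixed and let \(\lambda\) vary over \([0,\lambda_1]\), where \(\lambda_1\) is the largest value in \([0,1]\) with \(Q\le1/2\).
  Both \(Q\) and \(\cos\pi\rho\) are affine in \(\lambda\), so \(\Phi=\cos\pi Q-\cos\pi\rho\) is concave on this interval.
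  By \eqref{eq:far}, \(\Phi(\lambda_1)>0\). By (A), \(\Phi(0)\ge0\), strictly if \(t_1\ne t_2\).
  Hence \(\Phi>0\), that is \(Q<\rho\), except when \(\lambda=0\) and \(t_1=t_2\).
  In that case \(u_1=u_2\) and \(Q=\rho=0\).

  \emph{Step 5: the upper bound.}
  Step 4 and \eqref{eq:flip} give \(\rho\le X+Y\), strictly if \(u_1\ne-u_2\). This settles the case \(X>Y\).
  Let \(X\le Y\). Since \(Y\le\frac{g^2}4\norm{u_1+u_2}^2=g^2(1-X)\), we have \(X<0.28\) and \(c\le X+Y\le g^2+gX<3/5\).
  So \eqref{eq:short} gives \(\rho<c\), unless \(u_1=u_2\), in which case \(\rho=0<\epsilon Y\).
\end{proof}

\subsection{Ground states}
\begin{theorem}
  \label{thm:global}
  Let \(\Hn\subset\M_e\) contain both poles, and let the network have frustration
  \begin{equation}
    \label{eq:bound}
    \vartheta\le\min\Bigl\{1,\frac e{1-e^2}\Bigr\}.
  \end{equation}
  Then \(\chi^*\) is a ground state.
  Every ground state has two camps, located at the poles, and is an exponentially stable equilibrium of \eqref{eq:flow}.
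  If moreover \(\vartheta<1\), the only ground states are \(\chi^*\) and \(-\chi^*\).

  For every \(\vartheta\) exceeding the bound \eqref{eq:bound}, there is a ring \(\mathcal R_M(\vartheta)\) for which \(\chi^*\) is not a ground state on \(\partial\M_e\).
\end{theorem}
\begin{proof}
  For the first part we may assume \(e\le g\), because \(\M_e\subset\M_g\) for \(e>g\).
  Put \(\beta=1-e^2\ge g\) and \(\epsilon=e/g\le1\).

  Take any state. Write \(x_i=(t,\sqrt\beta z)\) and lift it to the unit vector
  \[
    v_i=\bigl(t,\ z,\ \sqrt{1-t^2-\norm z^2}\bigr)\in\R\times\R^{n+1}.
  \]
  Let \(u_i=v_i\) on \(\Vu\) and \(u_i=-v_i\) on \(\Vl\). Write \(u_i=(t_i,z_i)\) and \(\rho_{ij}=\rho(u_i,u_j)\).
  Proposition~\ref{prop:slice}, applied to \((u_i,u_j)\), gives
  \begin{align*}
    \norm{x_i-x_j}^2&\le(t_i+t_j)^2+\beta\norm{z_i+z_j}^2=4-4(X+\epsilon^2Y)\le4-\frac{4e}g\rho_{ij}&&\text{on }\E_-,\\
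    \norm{x_i-x_j}^2&\le(t_i-t_j)^2+\beta\norm{z_i-z_j}^2\le\frac{4\beta}gQ\le\frac{4\beta}g\rho_{ij}&&\text{on }\Er.
  \end{align*}
  By \eqref{eq:cuts} and \(\beta\vartheta\le e\),
  \[
    V(\chi)-V(\chi^*)\ge\frac12\sum_{\E_+}a_{ij}\norm{x_i-x_j}^2
    +\frac2g\Bigl(e\sum_{\E_-}a_{ij}\rho_{ij}-\beta\sum_{\Er}a_{ij}\rho_{ij}\Bigr)\ge0 .
  \]
  So \(\chi^*\) is a ground state.

  At any ground state all these estimates are equalities. Friends therefore coincide.
  By the strictness in Prop.~\ref{prop:slice}, on each repulsive edge either \(v_i=v_j\), so that \(x_i=x_j\), or both agents are at poles.
  Thus an agent away from the poles shares its position with all of its neighbors.
  By connectivity it would share it with everyone, giving \(V=0>V(\chi^*)\).
  Hence all agents are at the poles, and for the same reason both poles are occupied.

  Such a state arises from \(\chi^*\) by moving a set \(S\) of agents to the opposite pole, and then
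  \begin{equation}
    \label{eq:move}
    V(\chi)-V(\chi^*)=2\bigl(a(\E_+\cap\partial S)+a(\E_-\cap\partial S)-a(\Er\cap\partial S)\bigr).
  \end{equation}
  If \(\vartheta<1\), this vanishes only when \(\partial S=\emptyset\), that is, for \(\chi=\pm\chi^*\).
  Both states are exponentially stable by Corollary~\ref{cor:melon}.
  If \(\vartheta=1\), then \(e=g\), and \eqref{eq:move} vanishes only when the new camps separate no friends and again form a maximum cut of the repulsive edges.
  With these camps as groups the frustration is at most \(1\), and Corollary~\ref{cor:melon} applies again.

  For the last statement, use Theorem~\ref{thm:local}(ii) if \(\vartheta>e/(1-e^2)\), and \eqref{eq:move} with \(S=\{0\}\) if \(\vartheta>1\).
\end{proof}

\subsection{The golden ellipsoid}
We can now dispense with prescribed groups.
An \emph{antagonistic network} is a connected weighted graph on at least two vertices in which every edge is repulsive,
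so that \(V=-\frac12\sum_{\E}a_{ij}\norm{x_i-x_j}^2\).
\begin{corollary}
  \label{cor:maxcut}
  Let \(\Hn\subset\M_g\) contain both poles.
  For every antagonistic network, the ground states are exactly the states that place the two sides of a maximum cut at the two poles.
  All of them are exponentially stable.
\end{corollary}
\begin{proof}
  Take the sides of a maximum cut as the groups, so that \(\vartheta\le1\), and apply Theorem~\ref{thm:global}.
  When all agents are at the poles, \(V\) is \(-2\) times the weight of the cut that they form.
\end{proof}

\begin{theorem}
  \label{thm:golden}
  Let \(\Hn\), \(n\ge1\), be an ellipsoid with semi-axes \(1\ge\ell_1\ge\dots\ge\ell_n>0\), and let \(e=\sqrt{1-\ell_1^2}\).
  The following are equivalent.
  \begin{enumerate}[(a)]
  \item \(e\ge(\sqrt5-1)/2\).
  \item For every antagonistic network, the ground states are exactly the maximum cuts placed at the ends of a longest axis, and they are exponentially stable.
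  \item Every antagonistic network has a ground state with two camps.
  \item Every antagonistic network has a Lyapunov stable equilibrium with two camps.
  \end{enumerate}
  If (a) fails, then every sufficiently long odd cycle with unit weights violates both (c) and (d).
\end{theorem}
\begin{proof}
  Corollary~\ref{cor:maxcut} shows that (a) implies (b), and (b) implies (c) and (d).
  It remains to prove the last sentence.

  Consider an antagonistic network with two camps at the poles.
  Displace each agent \(i\) by \(\zeta_i\in\R\) in the direction of the axis \(\ell_1\), in which both tips have curvature \(\kappa=1/(1-e^2)\).
  Taking the sign in the second chart of \eqref{eq:charts} into account, \eqref{eq:H} becomes
  \begin{equation}
    \label{eq:DL}
    H=\zeta'(2\kappa D-L)\zeta .
  \end{equation}
  Here \(L\) is the Laplacian of the weighted graph, which does not depend on the camps.
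  The matrix \(D\) is diagonal, and \(D_{ii}\) is the total weight between \(i\) and the opposite camp.

  Let \(e<\tilde e<g\) and \(\tilde\kappa=1/(1-\tilde e^2)\).
  The ellipse of eccentricity \(\tilde e\) has tolerance less than \(1\).
  Apply Theorem~\ref{thm:local}(ii) to this ellipse and to \(\mathcal R_M(1)\), the cycle on \(0,\dots,2M\) with unit weights.
  For all large \(M\) we obtain a vector \(\zeta\) with
  \begin{equation}
    \label{eq:neg}
    \zeta'(2\tilde\kappa\tilde D-L)\zeta<0,\qquad\tilde D=\diag(1,2,\dots,2,1).
  \end{equation}

  Suppose that on \(\Hn\) this cycle has a ground state or a Lyapunov stable equilibrium with two camps, at \(x\) and \(y\).
  In either case the state is a critical point of \(V\) with positive semidefinite Hessian.
  Moving each camp as a whole shows that the chord from \(x\) to \(y\) is normal at both ends.
  On an ellipsoid this means that \(y=-x\) and that \(x\) is an end of a principal axis.
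  It is a longest axis, since otherwise turning the pair \((x,-x)\) toward a longest axis would decrease \(V\) at second order.
  After a symmetry of the ellipsoid, the camps are thus at the poles.

  The cycle is odd, so some edge lies within a camp. Rotate the labels so that this edge is \(\{0,2M\}\).
  Then \(D\preceq\tilde D\) and \(\kappa<\tilde\kappa\).
  By \eqref{eq:neg}, the form \eqref{eq:DL} takes a negative value, a contradiction.
\end{proof}

\begin{remark}
  At \(e=g\) we have \(2\kappa=1+\sqrt5\). By \eqref{eq:DL}, Theorem~\ref{thm:local} thus contains a statement about graphs alone:
  every maximum cut of a connected weighted graph with at least two vertices satisfies \(L\prec(1+\sqrt5)D\), and the constant is optimal.
  Optimality under moves of single vertices gives at once the weaker bound \(L\preceq4D\), which corresponds to \(e=1/\sqrt2\).
\end{remark}

\section{Examples}
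\label{sec:examples}
\subsection{Short rings}
By \eqref{eq:DL}, a maximum cut on an ellipse is exponentially stable when \(2/(1-e^2)>\mu\) and unstable when \(2/(1-e^2)<\mu\),
where \(\mu\) is the largest eigenvalue of \(D^{-1}L\).
For the triangle with unit weights, \(\mu=3\), and the transition is at \(e=1/\sqrt3=0.577\ldots\).
For the pentagon, \(\mu=2+\sqrt{3/2}\), and the transition is at \(e=0.616\ldots\).
Five agents therefore come within \(0.002\) of the universal threshold.

\subsection{A lopsided lemon}
For a lemon with \(K_\up=\kappa_\up I\), \(K_\lo=\kappa_\lo I\), and \(\kappa_\up\le\kappa_\lo\), Definition~\ref{def:lemon} gives
\[
  \tau=\Bigl(\kappa_\up-\frac12\Bigr)\sqrt{1-\frac1{(2\kappa_\up-1)(2\kappa_\lo-1)}} .
\]
Sharpening one tip helps the camp at the other tip to stay together, but only up to a point.
If \(\kappa_\up\le3/2\), then \(\tau<1\), and some maximum cut is unstable however large \(\kappa_\lo\) is.

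\subsection{Limits of the results}
\label{sec:limits}
Friends cannot be counted alongside enemies on the right of \eqref{eq:frus}.
Take a path of \(2M\) friendships with unit weights, make its ends rivals with weight \(\delta>0\), and give its middle agent one enemy.
The modified condition would hold with \(\vartheta=\delta\).
Yet a displacement that varies linearly from \(-\xi_0\) to \(\xi_0\) along the path and fixes the enemy gives \(H=(2/M-4\delta)\norm{\xi_0}^2\).
For large \(M\) this is negative on every lemon.

Nor do the ground states attract almost all initial conditions in general.
Consider the antagonistic path on \(1,2,3,4\) with weights \(1,\delta,1\) and camps \(\{1,4\}\) and \(\{2,3\}\).
On any lemon, \(H\) is positive definite for \(\delta=0\), hence for small \(\delta>0\).
This state is then exponentially stable, although its camps do not form a maximum cut.
The example also shows that our thresholds are sharp for classes of networks, and are not necessary conditions for each single network.

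\section{Conclusions}
The shape of the opinion space can make up for a lack of structural balance, and the amount can be computed exactly.
On a lemon, the two curvature matrices determine the frustration up to which polarization is stable for all networks.
On a prolate spheroid the same number, capped at \(1\), governs global optimality.
Among ellipsoids, the eccentricity \((\sqrt5-1)/2\) separates those on which every antagonistic network has only two-camp ground states
from those on which some have no stable two-camp equilibrium.
We have not treated attractive edges between the groups, the case simulated in \cite{mi}, and the corresponding sharp tolerance remains open.
So does a description of all hypersurfaces on which the conclusion of Corollary~\ref{cor:maxcut} holds.

\end{document}
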